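\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}\quad}{\hfill$\square$\vskip 12pt}

\newcommand{\MA}{\textsc{MaxAgree}}
\newcommand{\MD}{\textsc{MinDisagree}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}

\title{A Note on Removing Weights in Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In correlation clustering, the edges of a graph carry positive or
negative weights, and a partition of the nodes should keep the
positive edges inside its parts and the negative edges between them.
\MA{} maximizes the weight of the edges placed correctly, and \MD{}
minimizes the weight of the others. Tan proved for both problems that
a $\lambda$-approximation algorithm for the weights
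$\{-\alpha,0,\beta\}$, where $1\le\alpha,\beta=O(|V|^{1/2-\delta})$
and $\lambda=O(\log|V|)$, yields a randomized
$(\lambda+\epsilon)$-approximation algorithm for arbitrary weights.
We give a short proof that rests on one variance computation for
lines modulo a prime. The reduction is deterministic. Consequently,
unweighted \MA{} is hard to approximate within $80/79-\epsilon$
assuming only $\mathcal{P\neq NP}$.\footnote{All approximation factors
in this note are written as numbers that are at least 1.}
\end{abstract}

\section{Introduction}

Correlation clustering, as formulated by Bansal, Blum and Chawla
\cite{BBC}, asks for a partition of a set of objects that best fits
given judgments of the form ``similar'' or ``dissimilar''. One may
maximize the agreements with these judgments (\MA) or minimize the
disagreements (\MD). We are concerned with general graphs, in which
some pairs are not judged and the judgments may have weights.

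On such graphs \MD{} has an $O(\log n)$-approximation \cite{CGW,DEFI}.
For \MA, Swamy's factor $1/0.7666$ \cite{Swamy} was recently improved
to $1/0.7818$ by Garc\'ia-Soriano and Miyauchi \cite{GM}, who also
show that it is Unique Games-hard to beat $1/0.802$ on weighted
graphs. Charikar, Guruswami and Wirth \cite{CGW} proved
$\mathcal{NP}$-hardness factors of $80/79-\epsilon$ with weights and
$116/115-\epsilon$ without. Tan \cite{Tan} removed this difference,
assuming $\mathcal{NP\neq RP}$, by showing that the approximability of
either problem is essentially the same for all weight sets bounded by
$O(|V|^{1/2-\delta})$. His proof packs many copies of the graph into a
grid and rounds their weights at random. It then applies Hoeffding's
inequality to each clustering of the grid and takes a union bound over
all clusterings.

Replacing each node by many copies is a standard way to remove
weights. Crescenzi, Silvestri and Trevisan \cite{CST} did so
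deterministically for \textsc{Max Cut} and other Boolean constraint
problems, joining the copies by explicit expanders. A deterministic
conversion for \textsc{Max Cut} is also given in an appendix of
\cite{OAI}; we have not compared its gadget with ours. Chawla,
Makarychev, Schramm and Yaroslavtsev \cite[Theorem 20]{CMSY} use a
randomized blow-up for correlation clustering on complete graphs.

In this note we prove Tan's theorem for both objectives and for his
whole range of weights and factors. We regard the copies of a node as
the points, and also as the lines, of a finite plane, and we join a
line to the points lying slightly above it. A single sum of variances
then handles every clustering, however many clusters it has. The proof
needs no random construction, tail inequality or union bound, and no
expanders or eigenvalues.

The ingredients are not new. The plan of scaling the weights and
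substituting a pseudorandom bipartite graph for each edge follows
\cite{CST}. The variance computation is that of two-point sampling
\cite{CG}, and is the one by which Murphy and Petridis \cite{MP} prove
Vinh's point-line incidence bound. Our candidate solutions are a
modular form of Tan's copies of varying slope. Our contribution is to
observe that these suffice for the full theorem. The following result
is used only for the final numerical application.

\begin{theorem}\label{thm:cgw} {\bf (\cite{CGW})}
Approximating weighted \MA{} on general graphs within
$80/79-\epsilon$ is $\mathcal{NP}$-hard for each fixed $\epsilon>0$.
\end{theorem}

\section{Definitions and Notations}

An instance is a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and
nonzero rational edge weights $w(e)$, written in binary. Non-edges are
regarded as having weight 0. A clustering is a partition of $V$.

\begin{definition} {\rm ($\cS$-\MA{} and $\cS$-\MD)}
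An edge agrees with a clustering $C$ if it is positive and lies inside
a cluster, or is negative and joins two clusters. The contributing
edges are those that agree in the case of \MA, and the others in the
case of \MD. The value $w(C)$, to be maximized or minimized
respectively, is the sum of $|w(e)|$ over the contributing edges. The
prefix $\cS$ restricts the weights to a set $\cS$ containing 0, whose
elements may depend on the number of nodes.
\end{definition}

We reduce to the weights $\{-\alpha,0,\beta\}$, where $\alpha$ and
$\beta$ are computable in time polynomial in the number of nodes. As
in \cite{Tan}, they are normalized so that $\alpha,\beta\ge1$. Both
signs are needed, since instances with one sign are trivial.

Let $p>n$ be a prime. For $x,y\in\Z_p^2$ put
$$h(x,y)=(y_2-x_1y_1-x_2)\bmod p\ \in\{0,\dots,p-1\}.$$
This is the height of the point $y$ above the line with slope $x_1$
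and intercept $x_2$. Each height is attained by exactly $p^3$ of the
$p^4$ pairs $(x,y)$.

\begin{definition} {\rm (Blow-up)}
Suppose $|w(e)|\le1$ for all $e$. The graph $G^p$ has node set
$V\times\Z_p^2$. For each edge $e=uv$ of $G$ with $u<v$, let
$\gamma_e$ be whichever of $-\alpha,\beta$ has the sign of $w(e)$, and
let $k_e=\lfloor p\,w(e)/\gamma_e\rfloor\in\{0,\dots,p\}$. Join
$(u,x)$ to $(v,y)$ by an edge of weight $\gamma_e$ whenever
$h(x,y)<k_e$. We write $w'(C)$ for the value of a clustering $C$ of
$G^p$.
\end{definition}

\begin{definition} {\rm (Candidates)}
Let $C$ be a clustering of $G^p$. Each pair $r,s\in\Z_p^2$ gives a
clustering of $G$, called a candidate of $C$, in which node $v$ is
assigned to the cluster of $(v,r+vs)$. We write $\overline w(C)$ for
the average value in $G$ of these $p^4$ candidates.
\end{definition}

\section{Main Theorems}

The candidates use all pairs of copies of $u$ and $v$ equally often,
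whereas $G^p$ uses only the pairs of small height. Our first lemma
says that the height has little effect on the chance that a pair lies
in one cluster.

\begin{lemma}\label{lem:lines}
Let $f$ and $g$ be arbitrary functions on $\Z_p^2$, and let
$x,y\in\Z_p^2$ be independent and uniform. For every height $j$,
$$\bigl|\Pr\{f(x)=g(y)\mid h(x,y)=j\}-\Pr\{f(x)=g(y)\}\bigr|
\le p^{-1/2}.$$
\end{lemma}

\begin{proof}
For each value $c$, let $\mu_c$ be the fraction of all points at which
$g=c$. Let $M_c(x)$ be the corresponding fraction of the $p$ points
$(t,\,x_1t+x_2+j)$, $t\in\Z_p$, that have height $j$ above $x$. The
difference to be bounded is
$\Delta=\Ex\,[M_{f(x)}(x)-\mu_{f(x)}]$.

Exactly one line takes prescribed values at two distinct arguments, so
the $p$ variables $x_1t+x_2+j$ are uniform and pairwise independent.
Hence $M_c$ has mean $\mu_c$ and is the average of $p$ pairwise
independent indicators. The variance of an indicator is at most its
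mean, so $\mathrm{Var}\,M_c\le\mu_c/p$. Therefore
$$\Delta^2\le\Ex\bigl[(M_{f(x)}(x)-\mu_{f(x)})^2\bigr]
\le\Ex\Bigl[\sum_c(M_c(x)-\mu_c)^2\Bigr]
\le\sum_c\frac{\mu_c}{p}=\frac1p,$$
as claimed.
\end{proof}

\begin{lemma}\label{lem:value}
For either objective and every clustering $C$ of $G^p$,
$$\bigl|p^{-4}w'(C)-\overline w(C)\bigr|
\le|E|\Bigl(\frac1{\sqrt p}+\frac{\alpha+\beta}{p}\Bigr).$$
\end{lemma}

\begin{proof}
Fix an edge $e=uv$ with $u<v$. Let $q$ be the fraction of pairs
$(x,y)$ for which an edge with the sign of $e$ between $(u,x)$ and
$(v,y)$ would contribute to $C$. Let $q_j$ be this fraction among the
pairs of height $j$. Lemma \ref{lem:lines}, with $f(x)$ the cluster of
$(u,x)$ and $g(y)$ the cluster of $(v,y)$, gives
$|q_j-q|\le p^{-1/2}$.

Since $u\not\equiv v\pmod p$, the map $(r,s)\mapsto(r+us,\,r+vs)$ is a
bijection. So $e$ adds $|w(e)|\,q$ to $\overline w(C)$. The edges that
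replace $e$ add $(|\gamma_e|/p)\sum_{j<k_e}q_j$ to $p^{-4}w'(C)$. By
the choice of $k_e$,
$$|w(e)|-\frac{\alpha+\beta}{p}\le\frac{k_e|\gamma_e|}{p}\le|w(e)|\le1.$$
Thus the first amount is within $(\alpha+\beta)/p$ of
$qk_e|\gamma_e|/p$, and the second is within $p^{-1/2}$ of it. Now sum
over $e$.
\end{proof}

It remains to choose $p$, and to scale the weights so that this error
is small compared with the optimum. Fix $\delta\in(0,\frac12]$. Let $p$
be the least prime exceeding $n^{\lceil6/\delta\rceil}$, and let
$N=np^2$ be the number of nodes of $G^p$. By Bertrand's postulate, $N$
is polynomial in $n$. As in \cite{Tan}, if $\alpha$, $\beta$ or the
factor $\lambda$ depends on the size of the graph, we mean its value
on the enlarged graph.

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item $\alpha+\beta=O(N^{1/2-\delta})$, and
\item a polynomial time algorithm $\mathcal A$ approximates
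$\{-\alpha,0,\beta\}$-\MA{} on $N$ nodes within $\lambda=O(\log N)$.
\end{enumerate}
Then for each fixed $\epsilon>0$, \MA{} on $n$ nodes with arbitrary
weights can be approximated within $\lambda+\epsilon$ in polynomial
time. The same holds for \MD. The new algorithm is deterministic if
$\mathcal A$ is, and otherwise has at least the success probability
guaranteed for $\mathcal A$.
\end{theorem}

\begin{proof}
We have $|E|\le n^2/2$, $p^{-1/2}\le n^{-6}$,
$(\alpha+\beta)/p=O(n^{1/2}p^{-2\delta})=O(n^{-11})$ and
$\lambda=O(\log n)$. Take $\epsilon\le1$. Graphs of bounded size can
be solved exhaustively, so we may assume that the error in Lemma
\ref{lem:value} is at most $n^{-4}$ and that
\begin{equation}\label{eq:large}
2\lambda(\lambda+\epsilon)\le\epsilon n.
\end{equation}

The algorithm has one round for each $\tau\in\{|w(e)|:e\in E\}$. In
this round it divides the input weights by $n^3\tau$, truncates them
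to $[-1,1]$, runs $\mathcal A$ on the blow-up, and lists the
candidates of the answer. It also lists the clustering into connected
components of the positive edges. It returns the listed clustering
that is best for the input weights. This takes polynomial time.

If the optimum is 0, the clustering into components is optimal.
Otherwise let $U$ be an optimal clustering, and consider the round in
which $\tau$ is the largest absolute weight of an edge contributing to
$U$. Division does not affect approximation factors, and after it the
optimum $K$ satisfies $n^{-3}\le K<1/n$. Let $w$ now denote the
truncated weights. No edge contributing to $U$ is truncated, so
$w(U)=K$.

Placing all copies of each node $v$ in the $U$-cluster of $v$ gives a
clustering $U^p$ of $G^p$ whose candidates all equal $U$. Hence
$\overline w(U^p)=K$. Let $C$ be the $\lambda$-approximation returned
by $\mathcal A$ in this round; no other call needs to succeed. We
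apply Lemma \ref{lem:value} to $C$ and to $U^p$, each time with error
at most $n^{-4}\le K/n$, and then use (\ref{eq:large}).

For \MA{} we have $w'(C)\ge w'(U^p)/\lambda$, so
$$\overline w(C)\ge\frac{K-K/n}{\lambda}-\frac Kn
\ge\frac K\lambda-\frac{2K}n\ge\frac{K}{\lambda+\epsilon}.$$
Some candidate has at least this value, and undoing the truncation can
only increase it.

For \MD{} we have $w'(C)\le\lambda\,w'(U^p)$, so
$$\overline w(C)\le\lambda\Bigl(K+\frac Kn\Bigr)+\frac Kn
\le(\lambda+\epsilon)K<1.$$
Some candidate has value at most $(\lambda+\epsilon)K$. As this is
less than 1, no truncated edge contributes to it, and undoing the
truncation leaves its value unchanged.
\end{proof}

Read in the other direction, this is the hardness theorem of
\cite{Tan}.\footnote{Theorem 2 of the arXiv version of \cite{Tan} is
printed with $\lambda$ and $\lambda+\epsilon$ interchanged. We state
the form that its Lemmas 3 and 4 give and that its application uses.}

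\begin{theorem}\label{thm:hard}
Let $\lambda=O(\log n)$ and fix $\epsilon>0$. Suppose that for some
$\cS$ it is $\mathcal{NP}$-hard to approximate $\cS$-\MA{} on $n$
nodes within $\lambda+\epsilon$. Let $\cS'$ be any weight set
containing $-\alpha$ and $\beta$, where
$\alpha+\beta=O(N^{1/2-\delta})$. Then it is $\mathcal{NP}$-hard to
approximate $\cS'$-\MA{} on $N$ nodes within $\lambda$. A randomized
polynomial time algorithm that did so with probability at least
$\frac12$ would imply $\mathcal{NP=RP}$. The same holds for \MD.
\end{theorem}

\begin{proof}
An algorithm for $\cS'$ can serve as $\mathcal A$ in Theorem
\ref{thm:main}, which gives the first claim. If it is randomized,
repeating it and keeping the best answer makes the failure probability
exponentially small, so \textsc{Sat} is in $\mathcal{BPP}$. Finding an
assignment by self-reduction and checking it then puts \textsc{Sat} in
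$\mathcal{RP}$.
\end{proof}

Finally, take $\alpha=\beta=1$ and $\lambda=80/79-\epsilon$. By Theorem
\ref{thm:cgw}, the weighted problem is $\mathcal{NP}$-hard to
approximate within $\lambda+\epsilon/2$, and we obtain the following.

\begin{theorem}
Approximating unweighted \MA{} on general graphs within
$80/79-\epsilon$ is $\mathcal{NP}$-hard for each fixed $\epsilon>0$.
A randomized polynomial time algorithm with this factor would imply
$\mathcal{NP=RP}$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{BBC} N. Bansal, A. Blum and S. Chawla. Correlation
clustering. {\em Machine Learning} 56 (2004), 89--113.

\bibitem{CGW} M. Charikar, V. Guruswami and A. Wirth. Clustering with
qualitative information. {\em J. Comput. System Sci.} 71 (2005),
360--383.

\bibitem{CMSY} S. Chawla, K. Makarychev, T. Schramm and
G. Yaroslavtsev. Near optimal LP rounding algorithm for correlation
clustering on complete and complete $k$-partite graphs. {\em STOC}
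2015. arXiv:1412.0681.

\bibitem{CG} B. Chor and O. Goldreich. On the power of two-point based
sampling. {\em J. Complexity} 5 (1989), 96--106.

\bibitem{CST} P. Crescenzi, R. Silvestri and L. Trevisan. On weighted
vs unweighted versions of combinatorial optimization problems.
{\em Inform. and Comput.} 167 (2001), 10--26.

\bibitem{DEFI} E. Demaine, D. Emanuel, A. Fiat and N. Immorlica.
Correlation clustering in general weighted graphs. {\em Theoret.
Comput. Sci.} 361 (2006), 172--187.

\bibitem{GM} D. Garc\'ia-Soriano and A. Miyauchi. Hermite brings a
laptop: analyzing Frieze--Jerrum rounding yields improved
approximations for clustering problems. arXiv:2609.35453, 2026.

\bibitem{MP} B. Murphy and G. Petridis. A point-line incidence
identity in finite fields, and applications. arXiv:1601.03981, 2016.

\bibitem{OAI} OpenAI. A direct proof of optimal Max-Cut hardness.
Preprint, {\tt github.com/openai/math}, September 2026.

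\bibitem{Swamy} C. Swamy. Correlation clustering: maximizing
agreements via semidefinite programming. {\em SODA} 2004.

\bibitem{Tan} J. Tan. A note on the inapproximability of correlation
clustering. arXiv:0704.2092, 2007.

\end{thebibliography}

\end{document}
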